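\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Short Proofs for Products of Generalized Stochastic Sarymsakov Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the $n\times n$ stochastic, indecomposable, aperiodic (SIA) matrices, the Sarymsakov matrices are those of SIA index one. Xia, Liu, Cao, Johansson, and Ba\c{s}ar proved that, for $n\geq3$, the SIA matrices of index at most $k$ are closed under multiplication if and only if $k=1$. In this paper, their case analysis is replaced by a few lines about two zero-one matrices whose squares have rank one and whose product has two absorbing states. We also show that every SIA matrix outside the Sarymsakov class has a non-SIA product, in either order, with some zero-one stochastic matrix whose square has rank one. Finally, we give short derivations, under the original hypotheses, of the same authors' enlargement of the Sarymsakov class and of their convergence theorem. All proofs start from the definitions.
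\end{abstract}

\section{Introduction}

In a consensus problem, several agents seek a common value by repeatedly averaging the values they hold. Such processes have been studied in both statistics \cite{De74} and control \cite{JaLiMo03}. Their linear discrete-time model is
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
with $x(k)\in\mathbb R^n$ and $P(k)$ stochastic. The agents agree in the limit, whatever their initial values, exactly when $P(k)\cdots P(1)$ tends to a rank-one matrix. A set of matrices is called a consensus set if this happens for every sequence drawn from it.

Wolfowitz \cite{Wo63} tied this question to whether all finite products are stochastic, indecomposable, and aperiodic (SIA). One is therefore led to look for sets of SIA matrices that are closed under multiplication. The Sarymsakov class is the classical example \cite{Sa61,Se79,Ha02}. Xia, Liu, Cao, Johansson, and Ba\c{s}ar \cite{Xia15} graded the SIA matrices by an \emph{SIA index}. This gives sets $\cS_1\subseteq\cS_2\subseteq\cdots$, the first of which is the Sarymsakov class. Their main theorem \cite[Theorem 4]{Xia15} says that, for $n\geq3$, no set in this chain except $\cS_1$ is closed under multiplication. They also showed that closure survives when one suitable matrix is added to $\cS_1$, and they proved a convergence theorem that allows factors which are not SIA. The journal version of their work is \cite{Xia19}, and Hsu \cite{Hs26} has recently constructed further closed classes.

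The proof of the main theorem in \cite{Xia15} attaches an auxiliary matrix to each SIA matrix of index at least two. It bounds the index of that matrix by sorting all pairs of disjoint sets into five cases, some with subcases, and it uses combinatorial characterizations of SIA matrices. This is the only published proof for general $n$ that we have seen; we have not examined the full text of \cite{Xia19}. In this paper, we work instead with matrices whose \emph{squares already have rank one}. Such a matrix is SIA because its powers are constant from the second on, and its index is at most two because all rows of its square coincide. No cases and no characterization are then needed. The same idea gives a short proof of the matrix-by-matrix obstruction behind the original argument.

The ingredients have precedents. Brzozowski and Liu \cite[Section 5]{BrLi12}, working on definite languages, observed that the maps of an $n$-element set that have a constant iterate do not form a semigroup when $n\geq3$. Our two matrices are an instance of this fact. As we recall it, their three-state example is the case $n=3$ of our pair, and we claim no novelty for the pair itself. Our point is that two iterations suffice for every $n\geq3$, which is just what the theorem requires. Other SIA pairs with a non-SIA product are used for different purposes in \cite[Proposition 1 and Section IV]{Xia15} and \cite[Examples 3 and 4]{Hs26}. The $3\times3$ pair in \cite[Section IV]{Xia15} is the closest, and it would also settle the case $n=3$ once the SIA property and the indices of its members are verified. Zero-one matrices are central in \cite{ChGuHeJu17} as well, where ``SIA-index'' denotes a different quantity.

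Section \ref{se:pre} fixes notation and proves the classical facts that we use. Section \ref{se:index} contains the proof of the main theorem, its matrix-by-matrix form, and the enlargement of $\cS_1$. Section \ref{se:W} treats the convergence theorem, and Section \ref{se:conclusion} concludes.

\section{Preliminaries}\label{se:pre}

Let $n\geq2$ and $\cN=\{1,\ldots,n\}$. All matrices are $n\times n$ and \emph{stochastic}, that is, nonnegative with unit row sums. We write $e_i$ for the $i$th unit vector and $\bm 1$ for the all-one vector. A matrix $P$ is \emph{SIA} if $P^k\to\bm 1c^T$ for some probability vector $c$. A set $\cP$ is a \emph{consensus set} if $P(k)\cdots P(1)$ tends to a matrix of this form for every sequence $P(1),P(2),\ldots$ in $\cP$.

For $\cA\subseteq\cN$, the set of \emph{consequent indices} is
$$F_P(\cA)=\{j:\ p_{ij}>0\text{ for some }i\in\cA\}.$$
It is nonempty whenever $\cA$ is. An entry $(PQ)_{ij}$ is positive exactly when some term $p_{ih}q_{hj}$ is, so
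\begin{equation}\label{eq:comp}
F_{PQ}(\cA)=F_Q(F_P(\cA)).
\end{equation}

We say that $P$ \emph{separates} two nonempty sets $\cA,\cB$ if $F_P(\cA)\cap F_P(\cB)=\emptyset$. This forces $\cA\cap\cB=\emptyset$. Put
$$g(P)=\min\big\{|F_P(\cA)\cup F_P(\cB)|-|\cA\cup\cB|:\ P\text{ separates }\cA,\cB\big\},$$
with $g(P)=\infty$ if $P$ separates no pair. In this notation, the usual definition reads as follows: $P$ is a \emph{Sarymsakov matrix} if $g(P)\geq1$.

The next two lemmas are forms of classical results \cite{Haj58,Sa61,Se79,Ha02}; see also \cite[Section IV]{Xia15} and \cite[Lemmas 2 and 4]{Hs26}. For the main theorem they supply only the known properties of the Sarymsakov class, which \cite{Xia15} quotes from the literature.

\begin{lemma}\label{lm:add}
For all stochastic $P$ and $Q$, $g(PQ)\geq g(P)+g(Q)$.
\end{lemma}

{\it Proof:} Suppose that $PQ$ separates $\cA,\cB$. By (\ref{eq:comp}), $Q$ separates $F_P(\cA),F_P(\cB)$. These two sets are therefore disjoint, so $P$ separates $\cA,\cB$. The size of the union changes by at least $g(P)$ in the first step and by at least $g(Q)$ in the second. \hfill$\Box$

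\begin{lemma}\label{lm:conv}
Let $\cK$ be a compact set of Sarymsakov matrices, and let $P(1),P(2),\ldots$ be stochastic. Suppose that there are indices $j_1<j_2<\cdots$ with $P(j_{r+1}-1)\cdots P(j_r)\in\cK$ for all $r$. Then $P(k)\cdots P(1)\to\bm 1c^T$ for some probability vector $c$. In particular, every Sarymsakov matrix is SIA.
\end{lemma}

{\it Proof:} Let $M$ be a product of $n-1$ matrices from $\cK$. Lemma \ref{lm:add} gives $g(M)\geq n-1$, while a finite value of $g$ is at most $n-2$. Hence $M$ separates no pair, and $\min_{i,j}\max_h\min\{m_{ih},m_{jh}\}$ is positive. By compactness, this quantity is at least some $\varepsilon>0$ independent of $M$. Given $i,j$, choose $h$ with $m_{ih},m_{jh}\geq\varepsilon$. For every $x\in\mathbb R^n$,
$$(Mx)_i\leq\varepsilon x_h+(1-\varepsilon)\max x,\qquad (Mx)_j\geq\varepsilon x_h+(1-\varepsilon)\min x.$$
Thus $\max Mx-\min Mx\leq(1-\varepsilon)(\max x-\min x)$.

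Along (\ref{eq:system}), the intervals $[\min x(k),\max x(k)]$ are nested. From time $j_r$ to time $j_{r+n-1}$ their length is multiplied by at most $1-\varepsilon$, so they shrink to a point. Taking $x(1)=e_1,\ldots,e_n$ shows that each column of $P(k)\cdots P(1)$ tends to a multiple of $\bm 1$, and the limit matrix is stochastic. The last assertion is the case of a constant sequence. \hfill$\Box$

\section{SIA index}\label{se:index}

The SIA index counts how many steps a matrix needs in order to meet the Sarymsakov condition.

\begin{definition}\cite{Xia15}\label{def:index}
The \emph{SIA index} of an SIA matrix $P$ is the least $s\geq1$ with the following property: for all disjoint nonempty $\cA,\cB\subseteq\cN$, there is a $t\in\{1,\ldots,s\}$ such that
\begin{equation}\label{eq:index}
F_{P^t}(\cA)\cap F_{P^t}(\cB)\neq\emptyset\quad\text{or}\quad|F_{P^t}(\cA)\cup F_{P^t}(\cB)|>|\cA\cup\cB|.
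\end{equation}
The set of SIA matrices of index at most $k$ is denoted by $\cS_k$.
\end{definition}

The index is finite, because high powers of an SIA matrix have a positive column. Since Sarymsakov matrices are SIA, $\cS_1$ is exactly the Sarymsakov class.

\subsection{Closure of $\cS_k$}

The following is the main theorem of \cite{Xia15}.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $k\geq1$. Then $\cS_k$ is closed under matrix multiplication if and only if $k=1$. Indeed, $\cS_2$ contains two matrices whose product is not SIA.
\end{theorem}

{\it Proof:} The set $\cS_1=\{P:g(P)\geq1\}$ is closed by Lemma \ref{lm:add}. Define maps $u,d:\cN\to\cN$ by
$$u(i)=\begin{cases}2,&i=1,\\3,&i\neq1,\end{cases}\qquad\qquad
d(i)=\begin{cases}2,&i=3,\\1,&i\neq3,\end{cases}$$
and let $U$ and $D$ be the matrices whose $i$th rows are $e_{u(i)}^T$ and $e_{d(i)}^T$.

For every $i$ we have $u(u(i))=3$ and $d(d(i))=1$. Hence $U^t=\bm 1e_3^T$ and $D^t=\bm 1e_1^T$ for all $t\geq2$. Both matrices are therefore SIA, and both satisfy the first alternative in (\ref{eq:index}) with $t=2$ for every pair of sets. So $U,D\in\cS_k$ for all $k\geq2$.

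On the other hand, $d(u(1))=1$ and $d(u(2))=2$. The first two rows of every power of $UD$ are thus $e_1^T$ and $e_2^T$. So $UD$ is not SIA, and it lies in no $\cS_k$. \hfill$\Box$

\begin{remark}
For $n=3$, the matrices are
$$U=\begin{bmatrix}0&1&0\\0&0&1\\0&0&1\end{bmatrix},\quad
D=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
UD=\begin{bmatrix}1&0&0\\0&1&0\\0&1&0\end{bmatrix}.$$
For every $n\geq3$, the proof also shows that $\{U,D\}$ is a compact subset of $\cS_2$ which is not a consensus set.
\end{remark}

\subsection{Matrices outside $\cS_1$}

The original argument yields more than Theorem \ref{thm:main}: \emph{every} SIA matrix outside $\cS_1$ has a non-SIA product with some member of $\cS_2$ \cite[Lemma 3]{Xia15}. This too has a short proof. We keep the idea of \cite{Xia15} of sending two consequent sets back into the sets they came from, but we send each of them to a single, suitably chosen index.

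\begin{proposition}\label{pro:each}
Let $P$ be an SIA matrix that is not a Sarymsakov matrix. Then there is a zero-one stochastic matrix $Q$ such that $Q^2$ has rank one, and hence $Q\in\cS_2$, while neither $PQ$ nor $QP$ is SIA.
\end{proposition}

{\it Proof:} Call a nonempty set $\cA$ \emph{invariant} for $M$ if $F_M(\cA)\subseteq\cA$. A matrix with two disjoint invariant sets is not SIA, since each of its powers has two rows with disjoint supports.

Choose $\cA,\cB$ separated by $P$ such that $\cA'=F_P(\cA)$ and $\cB'=F_P(\cB)$ satisfy
\begin{equation}\label{eq:small}
|\cA'|+|\cB'|\leq|\cA|+|\cB|.
\end{equation}
Suppose that every set $\{a,b\}$ with $a\in\cA$ and $b\in\cB$ meets both $\cA'$ and $\cB'$, and fix $b_0\in\cB$. If $b_0\in\cB'$, then $\cA\subseteq\cA'$ and hence $\cB\subseteq\cB'$. Otherwise $b_0\in\cA'$, so $\cA\subseteq\cB'$ and hence $\cB\subseteq\cA'$. By (\ref{eq:small}), the inclusions are equalities. Then $\cA$ and $\cB$ are invariant for the SIA matrix $P^2$, which is impossible.

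Hence some such set $\{a,b\}$ misses $\cA'$ or $\cB'$, and by symmetry we may assume that it misses $\cA'$. Let the $i$th row of $Q$ be $e_a^T$ for $i\in\cA'$ and $e_b^T$ for $i\notin\cA'$. Rows $a$ and $b$ both equal $e_b^T$, so $Q^2=\bm 1e_b^T$. By (\ref{eq:comp}), $\{a\}$ and $\{b\}$ are invariant for $PQ$, and $\cA'$ and $\cB'$ are invariant for $QP$. \hfill$\Box$

\begin{remark}
Lemma 3 of \cite{Xia15} also discusses when its particular auxiliary matrix has index one. That clause plays no role in the main theorem and is not reproved here.
\end{remark}

\subsection{A closed set larger than $\cS_1$}

Let $\cW=\{P:g(P)\geq0\}$. This is the class obtained in \cite{Xia15} by allowing equality in the Sarymsakov condition. The next result is \cite[Theorem 5]{Xia15}. We use the same counting as the original proof, but Lemma \ref{lm:add} handles all mixed products at once, and Lemma \ref{lm:conv} replaces the general characterization of compact consensus sets.

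\begin{theorem}\label{thm:larger}
Let $R\in\cW$ be an SIA matrix of index two. Then $\cS_1\cup\{R\}$ is closed under matrix multiplication, and each of its compact subsets is a consensus set.
\end{theorem}

{\it Proof:} Suppose that $R^2$ separates $\cA,\cB$, so that $R$ does too. Put $m_t=|F_{R^t}(\cA)\cup F_{R^t}(\cB)|$ for $t=0,1,2$. Then $m_0\leq m_1\leq m_2$ because $R\in\cW$, and $\max\{m_1,m_2\}>m_0$ because the index is two. Hence $g(R^2)\geq1$. Every other product of two members of $\cS_1\cup\{R\}$ has $g\geq1$ by Lemma \ref{lm:add}. Thus all products of two members lie in $\cS_1$, which proves closure. For a compact subset $\cP$, apply Lemma \ref{lm:conv} with $\cK=\{PQ:P,Q\in\cP\}$ and $j_r=2r-1$. \hfill$\Box$

Such an $R$ exists for every $n\geq3$. Following \cite{Xia15}, let rows $2$ and $3$ be $e_1^T$ and $e_2^T$, and let all other rows be $\bm 1^T/n$. The only separated pair is $\{2\},\{3\}$, and $g(R)=0$. The first column of $R^2$ is positive, so $g(R^2)=\infty$. Hence $R$ is SIA by Lemma \ref{lm:conv} with $\cK=\{R^2\}$, and its index is two.

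\section{Products of matrices in $\cW$}\label{se:W}

The class $\cW$ contains the permutation matrices, so its members need not be SIA. The sufficient condition for consensus in \cite[Theorem 6]{Xia15} follows from the same two lemmas, once the product is cut at its Sarymsakov factors.

\begin{theorem}\label{thm:W}
Let $P(1),P(2),\ldots$ belong to a compact set $\cP\subseteq\cW$. Suppose that there are indices $j_1<j_2<\cdots$ and an integer $T$ such that $j_{r+1}-j_r\leq T$ for all $r$, and that $\cP^*=\{P(j_r):r\geq1\}$ is a compact set of Sarymsakov matrices. Then $P(k)\cdots P(1)$ converges to a rank-one matrix.
\end{theorem}

{\it Proof:} The set
$$\cK=\{P_t\cdots P_1:\ 1\leq t\leq T,\ P_1\in\cP^*,\ P_2,\ldots,P_t\in\cP\}$$
is a finite union of continuous images of compact sets, so it is compact. It consists of Sarymsakov matrices by Lemma \ref{lm:add}, and it contains every block $P(j_{r+1}-1)\cdots P(j_r)$. Lemma \ref{lm:conv} now applies. \hfill$\Box$

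\section{Conclusion}\label{se:conclusion}

For $n\geq3$, two zero-one matrices with rank-one squares show that no $\cS_k$ with $k\geq2$ is closed under multiplication. Together with the classical closure of the Sarymsakov class, this proves the main theorem of \cite{Xia15} in full. A matrix of the same kind gives a non-SIA product with any prescribed SIA matrix outside that class. The enlargement and convergence theorems of \cite{Xia15} follow, with their hypotheses unchanged, from one counting inequality and one contraction estimate.

\end{document}
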